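\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Principal support matrix machines\\ without Kronecker covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principal support matrix machine (PSMM) is unbiased under a bilinearity condition, and its algorithm fits a Kronecker covariance by the flip-flop equations. We ask what it estimates when the covariance is far from a Kronecker product. We prove that, after flip-flop standardization, every well-conditioned covariance obeys the Eckart--Young theorem at most low-rank matrices: the best rank-$k$ approximation in the covariance norm approaches the truncated singular value decomposition. Under a singular value gap, the error has the sharp order $d^{-1/2}$, where $d$ is the smaller side of the matrix. Consequently the PSMM is asymptotically unbiased at most central subspaces, for single-index responses under the hinge loss and for all responses under the squared loss. For Gaussian single-index models, the sample PSMM with $n\gg d_1+d_2$ observations has the same limit as under the matrix normal model. Examples show that unbiasedness can fail without the standardization, for the hinge loss with several indices, and for tensors of order three.
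\end{abstract}

\section{Introduction}

Methods for matrix-valued predictors often model the covariance as the Kronecker product of a row covariance and a column covariance. For electroencephalography data, this requires all electrodes to share one temporal correlation pattern. The assumption is restrictive, but it is hard to avoid. An unstructured sample covariance of a $d_1\times d_2$ matrix is singular with fewer than $d_1d_2$ observations, and whitening by an unstructured covariance mixes rows with columns.

Let $X\in\R^{d_1\times d_2}$ be a centered predictor and $Y$ a response with
\begin{equation}\label{eq:model}
Y\indep X\mid U^TXV,
\end{equation}
where $U\in\R^{d_1\times r_1}$ and $V\in\R^{d_2\times r_2}$ have orthonormal columns. Write $\cS=\{UAV^T\colon A\in\R^{r_1\times r_2}\}$. When $U$ and $V$ are minimal, this is the central subspace. The PSMM of \citet{lee} slices $Y$ into a label $\tilde Y$ and minimizes
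\begin{equation}\label{eq:obj}
L(T,t)=\operatorname{Var}\langle T,X\rangle+\lambda\E\{1-\tilde Y(\langle T,X\rangle-t)\}_+
\end{equation}
over $T=uv^T$ and $t\in\R$. Lee shows that minimizers lie in $\cS$ if the conditional mean is bilinear, that is, $\E(X\mid U^TXV)=A_1(U^TXV)A_2^T$. The proof improves $T$ by projecting it onto $\cS$ in the covariance inner product, and bilinearity keeps the projection of rank one. For a general covariance the projection has higher rank, even if $X$ is Gaussian. A rank-one matrix outside $\cS$ can then collect signal from several directions of $\cS$ at once.

We ask whether this gain ever exceeds the variance that it costs. The answer depends on the flip-flop equations, which Lee uses only to estimate the Kronecker factors.

\begin{defn}[Core covariance; \citealp{hoff}]
The covariance operator $\Sigma(T)=\E[\langle T,X\rangle X]$ is a \emph{core covariance} if $\E XX^T=d_2I$ and $\E X^TX=d_1I$. We write $\cC_\kappa$ for the set of core covariances with eigenvalues in $[1/\kappa,\kappa]$.
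\end{defn}

For every nonsingular covariance, the population flip-flop equations $\Sigma_r=\E X\Sigma_c^{-1}X^T/d_2$ and $\Sigma_c=\E X^T\Sigma_r^{-1}X/d_1$ have a solution, and $\Sigma_r^{-1/2}X\Sigma_c^{-1/2}$ has a core covariance \citep{hoff}. The Kronecker model says that this core is the identity. The PSMM is equivariant under row and column transformations, so we work in the standardized coordinates. We assume only that the core belongs to $\cC_\kappa$, for an arbitrary fixed $\kappa$. As in \citet{hall}, ``most'' subspaces will refer to uniformly distributed $U$ and $V$.

Our main result, Theorem~\ref{thm:ey}, says that as $d=\min(d_1,d_2)\to\infty$,
\[
\min_{\operatorname{rank}T\le k}\operatorname{Var}\langle T-B,X\rangle=\sum_{i>k}\sigma_i(B)^2+o_p(1)
\]
simultaneously for all unit $B\in\cS$, and that the minimizers approach $\cS$. If $B$ has a gap after its $k$-th singular value, they are within $O_p(d^{-1/2})$ of its truncated singular value decomposition (SVD). There is no smallness condition on $\Sigma-I$ and no condition on $d_1/d_2$.

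\subsection{Related works and our contribution}

\paragraph{Matrix sufficient dimension reduction}
The principal support vector machine \citep{psvm} and its least squares version \citep{plsvm} need only the linearity condition, which holds for all elliptical predictors. The same is true of folded sliced inverse regression \citep{fold}. These methods use the full covariance of $\operatorname{vec}(X)$. \citet{ding} and \citet{lee} avoid it by imposing mode-wise conditions. We obtain asymptotic unbiasedness of the PSMM in models where bilinearity fails by a constant, even in operator norm (Model 1 of Section~\ref{sec:ex}).

\paragraph{Typical projections}
\citet{hall} and \citet{leeb} show that conditional means are nearly linear along most directions in high dimensions. Our obstacle is different, because it is present when all conditional means are exactly linear. It comes from the rank constraint, and removing it requires control of the global minimum of a nonconvex function.

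\paragraph{Weighted low-rank approximation}
Kronecker weights reduce low-rank approximation to an SVD \citep{manton}. With general weights, even the rank-one problem is NP-hard \citep{gillis}. Approximation algorithms are available for entrywise weights of low rank \citep{woodruff}. The closest recovery result we know is that of \citet{llr}. They assume that the entrywise weight matrix is spectrally close to the all-ones matrix, and they bound the error by the operator norm of the weighted residual. In our setting that norm is of constant order. We obtain a vanishing error for general weight operators, at the price of randomly oriented singular vectors. Work on core covariances has focused on their estimation and geometry \citep{hoff,sung}.

\paragraph{Reweighting}
Our proof simplifies a distribution of optimizers by tilting it at a small entropy cost. This idea comes from \citet{bks} and \citet{eldan}, who use it to control first and second moments. Lemma~\ref{lem:tilt} is a version for third and fourth cumulants.

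\subsection{Notation and organization}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms, and $\dist$ for Frobenius distance. Put $\langle T,T'\rangle_\Sigma=\langle T,\Sigma(T')\rangle$, with norm $\|\cdot\|_\Sigma$. Let $\cM_k$ be the set of matrices of rank at most $k$. Let $B_k$ be a rank-$k$ truncated SVD of $B$, and $\tau_k(B)=\|B-B_k\|_F^2$. The \emph{bias} of $T\ne0$ is $\beta(T)=\dist(T,\cS)/\|T\|_F$. For $T=uv^T$, it bounds the sines of the angles from $u$ to $\operatorname{span}(U)$ and from $v$ to $\operatorname{span}(V)$.

Unless stated otherwise, $\Sigma\in\cC_\kappa$, and $U,V$ are independent uniform orthonormal frames. The ranks and $\kappa$ are fixed, and constants $c,C$ do not depend on the dimensions. Limits are taken along arbitrary sequences $(d_1,d_2,\Sigma)$ with $d\to\infty$, so they are uniform over $\cC_\kappa$. With $\delta=1/(2\kappa)$, we can write
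\begin{equation}\label{eq:split}
\Sigma=\delta I+(1-\delta)\Sigma',\qquad \Sigma'\in\cC_{2\kappa}.
\end{equation}
Standard facts on nets, Gaussian concentration and symmetrization are in \citet{vershynin}.

Section~\ref{sec:ey} proves the approximation theorem. Sections~\ref{sec:pop} and~\ref{sec:sample} apply it to the PSMM at the population and sample levels. Section~\ref{sec:tensor} treats tensors, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} concludes.

\section{An Eckart--Young theorem for core covariances}\label{sec:ey}

We first replace the frames by independent matrices $G\in\R^{d_1\times r}$ and $H\in\R^{d_2\times r}$ with i.i.d.\ $N(0,1/d_1)$ and $N(0,1/d_2)$ entries, and columns $g_i$ and $h_i$. Fix $D=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with $1\ge\sigma_1\ge\dots\ge\sigma_r\ge0$, and let $\tau=\sum_{i>k}\sigma_i^2$.

The idea is a dimension count. As $(G,H)$ varies, $GDH^T$ moves in $r(d_1+d_2)$ directions, and the core condition makes these directions nearly orthogonal on average. A rank-$k$ matrix can follow in only $k(d_1+d_2)$ of them. This gives a lower bound when its factors depend linearly on $(G,H)$. A reweighting then reduces the general case to the linear one.

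\subsection{Gaussian factors}

Define $J(G',H')=G'DH^T+GDH'^T$ and $J_2(H')=GDH'^T$. Their domains carry the Frobenius norm and their range carries $\|\cdot\|_\Sigma$. We write $\|\cdot\|_{HS}$ for the resulting Hilbert--Schmidt norm.

\begin{lem}\label{lem:count}
There are nonnegative random variables $\Delta(G,H)$ and $\Delta_2(G)$, with means at most $Cd^{-1/2}$, such that every $\Sigma$-orthogonal projection $P$ satisfies
\begin{align*}
\|(I-P)J\|_{HS}^2&\ge(d_1+d_2)(\tau-\Delta)&&\text{if }\operatorname{rank}P\le k(d_1+d_2),\\
\|(I-P)J_2\|_{HS}^2&\ge d_2(\tau-\Delta_2)&&\text{if }\operatorname{rank}P\le kd_2.
\end{align*}
\end{lem}

\begin{proof}
Let $\Gamma(A)=\E X^TAX$. The coefficients of $\Gamma$ are those of $\Sigma$ rearranged, so their squares sum to at most $\kappa^2d_1d_2$. The matrix $g_ig_j^T$ has mean $\mathbf 1_{i=j}I/d_1$, and the covariance of its vectorization is at most $2I/d_1^2$. The core condition gives $\Gamma(I/d_1)=I$. Hence
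\begin{equation}\label{eq:gamma}
\E\|\Gamma(g_ig_j^T)-\mathbf 1_{i=j}I\|_F^2\le2\kappa^2d_2/d_1.
\end{equation}
The $(i,j)$ block of $J_2^*J_2$ is $\sigma_i\sigma_j\Gamma(g_ig_j^T)$. It follows that
\[
\E\|J_2^*J_2-D^2\otimes I_{d_2}\|_*\le Cd_2/\sqrt{d_1}.
\]
The $(G',G')$ part of $J^*J$ obeys the same bound with $d_1$ and $d_2$ exchanged. Each mixed block is $\sigma_i\sigma_j$ times the matrix of the form $(a,b)\mapsto\langle ah_i^T,g_jb^T\rangle_\Sigma$. Its mean squared Frobenius norm is at most $\kappa^2$, so its mean nuclear norm is at most $\kappa\sqrt d$. After reordering coordinates,
\[
\E\|J^*J-D^2\otimes I_{d_1+d_2}\|_*\le C(d_1+d_2)/\sqrt d.
\]
Now $\|(I-P)J\|_{HS}^2$ is at least the sum of the eigenvalues of $J^*J$ beyond the largest $k(d_1+d_2)$. This sum is $1$-Lipschitz in the nuclear norm, and equals $(d_1+d_2)\tau$ for $D^2\otimes I$. The argument for $J_2$ is the same.
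\end{proof}

\begin{lem}\label{lem:gauss}
If $x\in\R^{d_1\times k}$ and $y\in\R^{d_2\times k}$ are jointly Gaussian with $(G,H)$, then
\[
\E\|xy^T-GDH^T\|_\Sigma^2\ge\tau-Cd^{-1/2}.
\]
\end{lem}

\begin{proof}
Write $x=x_0+x_G+x_H$ and $y=y_0+y_G+y_H$, where the subscripts $G$ and $H$ indicate linear functions of that matrix, and $(x_0,y_0)$ is independent of $(G,H)$. The Hermite components of degree two in $(G,H)$ of $xy^T-GDH^T$ are
\begin{gather*}
F_{11}=x_Gy_H^T+x_Hy_G^T-GDH^T,\\
F_{20}=x_Gy_G^T-\E x_Gy_G^T,\qquad F_{02}=x_Hy_H^T-\E x_Hy_H^T.
\end{gather*}
Let $e_{ij}=\E\|F_{ij}\|_\Sigma^2$. By orthogonality, it suffices to bound $e_{11}+e_{20}+e_{02}$ from below.

Put $a=(d_2/d_1)^{1/8}$, $\tilde x=ax_G+a^{-1}x_H$ and $\tilde y=ay_G+a^{-1}y_H$. Up to a constant, $F=\tilde x\tilde y^T-GDH^T$ equals $F_{11}+a^2F_{20}+a^{-2}F_{02}$. The derivatives of these components with respect to $(G,H)$ are orthogonal, and $\E\|\nabla F_{ij}\|_{HS}^2=(id_1+jd_2)e_{ij}$. Therefore
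\[
\E\|\nabla F\|_{HS}^2=(d_1+d_2)e_{11}+2\sqrt{d_1d_2}\,(e_{20}+e_{02})\le(d_1+d_2)(e_{11}+e_{20}+e_{02}).
\]
On the other hand, $\nabla F=\nabla(\tilde x\tilde y^T)-J$. The range of the first term lies in the space of matrices $\tilde xy'^T+x'\tilde y^T$, which has dimension at most $k(d_1+d_2)$. Projecting off this space and using Lemma~\ref{lem:count} gives $\|\nabla F\|_{HS}^2\ge(d_1+d_2)(\tau-\Delta)$.
\end{proof}

\subsection{Reduction to Gaussian factors}

For a probability measure $\nu$, let $N_\nu$ be the Gaussian measure with the same mean and covariance. For a symmetric order-four tensor $\cP$, let $\cP[z]$ be its contraction with $z$ in one mode.

\begin{lem}\label{lem:tilt}
Let $\mu$ be a probability measure on the ball of radius $K$ in a Euclidean space, and let $p(z)=\cP[z,z,z,z]$. Suppose that, for some $m\ge1$ and all unit vectors $z_i$,
\[
\|\cP\|_F\le Km,\qquad\|\cP[z_1]\|_F\le K\sqrt m,\qquad|\cP[z_1,z_2,z_3,z_4]|\le K.
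\]
Then there is a random probability measure $\nu\ll\mu$ such that
\[
\E\,\KL(\nu\|\mu)\le Cm^{5/6},\qquad\Big|\E\Big(\int p\,d\nu-\int p\,dN_\nu\Big)\Big|\le Cm^{-1/12},
\]
where $C$ depends only on $K$.
\end{lem}

\begin{proof}
Set $S=m^{5/6}$ and $s=m^{2/3}$. We use one tilt to stabilize the mean and a second tilt to remove the higher cumulants.

Let $\Lambda_0(\eta)=\log\int e^{\langle\eta,z\rangle}d\mu$, which is convex and $K$-Lipschitz. Let $\eta_0$ maximize $\Lambda_0(\eta)-\|\eta\|^2/(2S)$. Then $\eta_0=Sb_0$ with $b_0=\nabla\Lambda_0(\eta_0)$, so $\|\eta_0\|\le SK$. Convexity and maximality give
\begin{equation}\label{eq:subg}
0\le\Lambda(\theta):=\Lambda_0(\eta_0+\theta)-\Lambda_0(\eta_0)-\langle b_0,\theta\rangle\le\|\theta\|^2/(2S).
\end{equation}
Let $\nu_\theta\propto e^{\langle\eta_0+\theta,z\rangle}\mu$. Its mean is $b_\theta=b_0+\nabla\Lambda(\theta)$, and its $j$-th cumulant is $\nabla^j\Lambda(\theta)$ for $j\ge2$. The divergence $\KL(\nu_\theta\|\nu_0)=\langle\theta,\nabla\Lambda(\theta)\rangle-\Lambda(\theta)$ is the convex conjugate of $\Lambda$ at $\nabla\Lambda(\theta)$. By \eqref{eq:subg},
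\[
\tfrac S2\|\nabla\Lambda(\theta)\|^2\le\KL(\nu_\theta\|\nu_0)\le\langle\theta,\nabla\Lambda(\theta)\rangle.
\]

Take $\theta\sim N(0,sI)$ and $\nu=\nu_\theta$. Integration by parts shows that the right side has mean $s\,\E\tr\nabla^2\Lambda(\theta)\le sK^2$. Since $\log(d\nu_0/d\mu)\le2SK^2$, we obtain
\[
\E\,\KL(\nu\|\mu)\le(s+2S)K^2,\qquad\E\|\nabla\Lambda(\theta)\|^2\le2K^2s/S.
\]
Bessel's inequality for the Hermite expansion of $\nabla\Lambda$ gives
\[
\|\E\nabla^{j+1}\Lambda(\theta)\|_F^2\le j!\,s^{-j}\,\E\|\nabla\Lambda(\theta)\|^2.
\]
By the moment--cumulant formula,
\[
\int p\,d\nu-\int p\,dN_\nu=\langle\cP,\nabla^4\Lambda(\theta)\rangle+4\langle\cP[b_0],\nabla^3\Lambda(\theta)\rangle+4\langle\cP[b_\theta-b_0],\nabla^3\Lambda(\theta)\rangle.
\]
The last term is at most $C\|b_\theta-b_0\|$ in absolute value, because $\nabla^3\Lambda(\theta)=\int(z-b_\theta)^{\otimes3}d\nu$. The other two pair a cumulant with a nonrandom tensor. The absolute value of the expectation is therefore at most
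\[
C\sqrt{s/S}\,\big(ms^{-3/2}+\sqrt m\,s^{-1}+1\big)\le3Cm^{-1/12}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:lower}
$\min_{T\in\cM_k}\|T-GDH^T\|_\Sigma^2\ge\tau-o_p(1)$.
\end{prop}

\begin{proof}
Fix $\epsilon>0$. Let $\mathcal E$ be the event that $\|G\|,\|H\|\le2$ and $\|T-GDH^T\|_\Sigma<\sqrt\tau-\epsilon$ for some $T\in\cM_k$. Any such $T$ has $\|T\|_F\le C$. Since $\|G\|,\|H\|\to1$ in probability, it suffices to show $\PP(\mathcal E)\to0$. Suppose instead that $\PP(\mathcal E)\ge c_0>0$ along a subsequence. After transposing and passing to a further subsequence, $d_1\le d_2$, and $d_2/d_1$ is either bounded or tends to infinity.

\emph{Case 1: $d_2/d_1$ is bounded.} On $\mathcal E$, choose such a $T=xy^T$ with $\|x\|_F,\|y\|_F\le C$. The choice can be made measurable by using rational entries. Let $\mu$ be the law of $(x,y,G,H)$ given $\mathcal E$, and put $p=\|xy^T-GDH^T\|_\Sigma^2$.

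The tensor of $p$ is a symmetrized sum of $(k+r)^2$ copies of the four-index array $\Sigma$, with coefficients in $[-1,1]$. That array has Frobenius norm at most $\kappa d_2$, and its value at four unit vectors is at most $\kappa$. For a unit vector $a$, we have $\sum_j\|\Sigma(ae_j^T)\|_F^2\le\kappa^2d_2$, where $e_j$ are the coordinate vectors. The same bound holds in the other modes. Thus Lemma~\ref{lem:tilt} applies with $m=d_2$. Since $\nu\ll\mu$, it gives
\begin{equation}\label{eq:round}
\E\int p\,dN_\nu\le(\sqrt\tau-\epsilon)^2+o(1).
\end{equation}

The inequality of \citet{talagrand} states that $W_2^2(\pi,\gamma)\le2v\,\KL(\pi\|\gamma)$ whenever $\gamma$ is Gaussian with covariance at most $vI$. Let $\gamma$ be the unconditional law of $(G,H)$, and let $\pi$ be the $(G,H)$-marginal of $\nu$. Then $w=W_2(\pi,\gamma)$ satisfies
\[
\E w^2\le\frac2{d_1}\big\{\E\,\KL(\nu\|\mu)+\log(1/c_0)\big\}\to0.
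\]
Given $\nu$, couple $(x,y,G,H)\sim\nu$ with $(G^0,H^0)\sim\gamma$ so that the two pairs of factors have mean squared distance $w^2$. Replace these six matrices by jointly Gaussian ones with the same first two moments. The first four now have law $N_\nu$, the last two still have law $\gamma$, and the mean squared distance is unchanged.

Every Gaussian vector $\zeta$ satisfies $\E\|\zeta\|^4\le3(\E\|\zeta\|^2)^2$. Hence $GDH^T-G^0DH^{0T}$ has mean squared $\Sigma$-norm at most $Cw^2$. Lemma~\ref{lem:gauss}, applied to $(x,y,G^0,H^0)$, gives
\[
\sqrt\tau-Cd^{-1/4}\le\Big(\int p\,dN_\nu\Big)^{1/2}+Cw.
\]
Averaging over $\nu$ contradicts \eqref{eq:round}.

\emph{Case 2: $d_2/d_1\to\infty$.} Condition on $G$ with $\|G\|\le2$ and $\Delta_2\le d^{-1/4}$, an event of probability tending to one. For $x\in\R^{d_1\times k}$ with orthonormal columns, let $\varphi_x(H)$ be the $\Sigma$-distance from $GDH^T$ to the subspace $\{xy^T\colon y\in\R^{d_2\times k}\}$. Lemma~\ref{lem:count} gives $\E\varphi_x^2\ge\tau-o(1)$. The function $\varphi_x$ is $2\sqrt\kappa$-Lipschitz. By Gaussian concentration, its variance is at most $4\kappa/d_2$, and for large $d$,
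\[
\PP(\varphi_x\le\sqrt\tau-\epsilon/2)\le e^{-c\epsilon^2d_2}.
\]
On $\mathcal E$, this event occurs at some point of a $c\epsilon$-net of the frames $x$. The net can be chosen with $(C/\epsilon)^{kd_1}=e^{o(d_2)}$ points, so $\PP(\mathcal E)\to0$, again a contradiction.
\end{proof}

\subsection{The approximation theorem}

\begin{thm}\label{thm:ey}
For $B\in\cS$ with $\|B\|_F=1$, let $T^*$ be any minimizer of $\|T-B\|_\Sigma$ over $\cM_k$. The following hold uniformly in $B$ and $T^*$.
\begin{enumerate}
\item[(a)] $\|T^*-B\|_\Sigma^2=\tau_k(B)+o_p(1)$.
\item[(b)] $\dist(T^*,\cS)=o_p(1)$.
\item[(c)] For fixed $\gamma>0$, if $\sigma_k(B)-\sigma_{k+1}(B)\ge\gamma$, then $\|T^*-B_k\|_F=O_p(d^{-1/2})$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For the columns $u_i$ of $U$, the matrices $u_iu_j^T$ have the same mean and covariance bound as $g_ig_j^T$. So \eqref{eq:gamma} holds for them too. For $M=u_jv_l^T$, we have $\{\Sigma(M)-M\}^Tu_i=\{\Gamma(u_iu_j^T)-\mathbf 1_{i=j}I\}v_l$, whose mean squared norm is at most $2\kappa^2/d_1$. By linearity and transposition,
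\begin{equation}\label{eq:first}
\sup_{M\in\cS,\ \|M\|_F=1}\|U^T\{\Sigma(M)-M\}\|_F+\|\{\Sigma(M)-M\}V\|_F=O_p(d^{-1/2}).
\end{equation}
In particular, the two inner products agree asymptotically on $\cS$. Taking $T=B_k$ gives the upper bound.

For the lower bound, first fix $A$ and let $B=UAV^T$. By orthogonal invariance we may take $A$ diagonal and discard unused columns of the frames. We may also take $U=G(G^TG)^{-1/2}$ and $V=H(H^TH)^{-1/2}$, which are within $o_p(1)$ of $G$ and $H$. Proposition~\ref{prop:lower} now applies. The $\Sigma$-distance from $UAV^T$ to $\cM_k$ is $\sqrt\kappa$-Lipschitz in $A$, so a finite net gives uniformity.

(b) Use \eqref{eq:split} and apply (a) to $\Sigma'$. There is $\varepsilon=o_p(1)$ such that, for all $B$ and all $T\in\cM_k$,
\begin{equation}\label{eq:growth}
\|T-B\|_\Sigma^2-\|B_k-B\|_\Sigma^2\ge\delta\{\|T-B\|_F^2-\tau_k(B)\}-\varepsilon.
\end{equation}
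The Frobenius projection $UU^TTVV^T$ of $T$ onto $\cS$ belongs to $\cM_k$. By Pythagoras, the expression in braces is at least $\dist(T,\cS)^2$. The left side is nonpositive at $T^*$, which proves (b).

(c) Write $B_k=U_kD_kV_k^T$ and $R=B-B_k$, and assume $R\ne0$. The matrix $B_k$ is also a best Frobenius approximation of $B_k+\{\sigma_k(B)/\sigma_{k+1}(B)\}R$. Expanding this statement gives $2\langle T-B_k,R\rangle\le(1-\gamma)\|T-B_k\|_F^2$. Hence
\begin{equation}\label{eq:gap}
\|T-B\|_F^2-\tau_k(B)\ge\gamma\|T-B_k\|_F^2\qquad(T\in\cM_k).
\end{equation}
Together with \eqref{eq:growth}, this shows $\|T^*-B_k\|_F=o_p(1)$.

Every $T\in\cM_k$ within $\gamma/2$ of $B_k$ has the form
\[
T(\xi)=(U_k+\xi_1)(D_k+\xi_0)(V_k+\xi_2)^T,\qquad U_k^T\xi_1=0,\quad V_k^T\xi_2=0,
\]
with $\|\xi_0\|\le\gamma/2$. For such $\xi_0$, we have $\|T(\xi)-B_k\|_F\ge\gamma\|\xi\|_F/2$. The left side of \eqref{eq:growth} at $T(\xi)$ is a polynomial
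\[
f(\xi)=f_1(\xi)+f_2(\xi)+O(\|\xi\|_F^3)\qquad(\|\xi\|_F\le1),
\]
where $f_1$ is linear, $f_2$ is quadratic, and the implied constant depends only on $\kappa$. By \eqref{eq:growth} and \eqref{eq:gap}, $f(\xi)\ge c\|\xi\|_F^2-\varepsilon$ for $\|\xi\|_F\le\gamma/2$. Average this inequality at $\pm\xi$ on a sphere of small fixed radius. With probability tending to one, we get $f_2(\xi)\ge(c/2)\|\xi\|_F^2$ for all $\xi$.

Finally,
\[
f_1(\xi)=-2\langle U_k\xi_0V_k^T+\xi_1D_kV_k^T+U_kD_k\xi_2^T,\ \Sigma(R)\rangle.
\]
Since $U_k^TR=0$ and $RV_k=0$, equation \eqref{eq:first} gives $|f_1(\xi)|\le O_p(d^{-1/2})\|\xi\|_F$. The coordinate $\xi^*$ of $T^*$ is $o_p(1)$ and satisfies $f(\xi^*)\le0$. Hence $\|\xi^*\|_F=O_p(d^{-1/2})$.
\end{proof}

The sample PSMM uses the fitted Kronecker variance as its penalty. To handle this penalty, we need one more consequence.

\begin{cor}\label{cor:op}
For fixed $A$ and $B=UAV^T$, we have $\|\Sigma(B)\|=\|B\|+o_p(1)$.
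\end{cor}

\begin{proof}
As above, we may take $B=GDH^T$ with $\sigma_1=1$. Let $x,y$ be leading unit singular vectors of $\Sigma(B)$. Let $g_0,h_0$ be additional independent columns of $G,H$, and put
\[
B^+=B+g_0h_0^T,\qquad T=(g_0+\epsilon x)(h_0+\epsilon y)^T.
\]
The core condition gives $\E\|xh_0^T\|_\Sigma^2=\E\|g_0y^T\|_\Sigma^2=1$ and $\E\|B\|_\Sigma^2=\|D\|_F^2$. Proposition~\ref{prop:lower} for $B^+$, with $k=1$, yields
\[
\|D\|_F^2-o(1)\le\E\|T-B^+\|_\Sigma^2\le2\epsilon^2+\|D\|_F^2-2\epsilon^2\E\|\Sigma(B)\|+\kappa\epsilon^4.
\]
Since $\epsilon$ is arbitrary, $\limsup\E\|\Sigma(B)\|\le1$. Equation \eqref{eq:first} gives $\|\Sigma(B)\|\ge1-o_p(1)$. These two bounds imply convergence in probability.
\end{proof}

\section{The PSMM at the population level}\label{sec:pop}

We now return to \eqref{eq:obj}. In the single-index model below, the coefficient matrix need not have rank one, so the rank constraint is active.

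\begin{thm}\label{thm:pop}
Consider either of the following settings.
\begin{enumerate}
\item[(a)] $X$ is elliptical, and $Y\indep X\mid\langle B,X\rangle$ for some nonzero $B\in\cS$.
\item[(b)] The response satisfies \eqref{eq:model}, $\E(X\mid U^TXV)$ is linear in $U^TXV$, and $\tilde Y\in\{-1,1\}$. The hinge $\{\cdot\}_+$ in \eqref{eq:obj} is replaced by the square. In this case put $B=\Sigma^{-1}\E(\tilde YX)$.
\end{enumerate}
Then every minimizer with $T=uv^T\ne0$ has $\beta(T)=o_p(1)$, uniformly over the response, the slice and $\lambda$. If $\sigma_1(B)-\sigma_2(B)\ge\gamma\|B\|_F$ for a fixed $\gamma>0$, then $T/\|T\|_F$ is within $O_p(d^{-1/2})$ of $\pm B_1/\|B_1\|_F$.
\end{thm}

\begin{proof}
We show that $T$ is a multiple of a best rank-one approximation of $B$ in the $\Sigma$-norm.

In (a), let $Z=\langle B,X\rangle/\|B\|_\Sigma$. Write $\langle T,X\rangle=aZ+b\zeta$, where $b\ge0$ and $\zeta$ has unit variance and is uncorrelated with $Z$. By ellipticity and the index model, the law of $(Y,Z,\zeta)$ does not depend on $T$ and is invariant under $\zeta\mapsto-\zeta$. The expected hinge loss is thus even and convex in $b$, so $L$ is strictly increasing in $b\ge0$. Suppose another rank-one matrix had larger absolute correlation with $Z$. A multiple of it would have the same $a$ and a smaller $b$, which is impossible. So $T$ maximizes the absolute correlation, which is the claim.

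In (b), we have $\E(\tilde YX)=\E\{\tilde Y\,\E(X\mid U^TXV)\}\in\Sigma(\cS)$, so $B\in\cS$. The objective is $(1+\lambda)\|T-\lambda B/(1+\lambda)\|_\Sigma^2$ plus a function of $t$. The claim follows, and $B\ne0$ because $T\ne0$.

Now normalize $\|B\|_F=1$. A best approximation $T^*$ satisfies
\begin{equation}\label{eq:corr}
\max_{0\ne M\in\cM_1}\frac{\langle M,B\rangle_\Sigma^2}{\|M\|_\Sigma^2}=\|T^*\|_\Sigma^2=\|B\|_\Sigma^2-\|T^*-B\|_\Sigma^2=\sigma_1(B)^2+o_p(1).
\end{equation}
Since $\sigma_1(B)^2\ge1/r_1$, the norm of $T^*$ stays away from zero. Theorem~\ref{thm:ey} completes the proof.
\end{proof}

In (a), minimizers are nonzero whenever $\E\tilde Y=0$ and $\E\tilde YZ\ne0$. Indeed, $L(0,t)\ge\lambda=L(0,0)$ for all $t$, while $s\mapsto L(sT^*,0)$ has nonzero derivative at zero.

\section{The PSMM at the sample level}\label{sec:sample}

We analyze the estimator of \citet{lee} without modifying it. Given $(U,V)$, let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ with $X_i\sim N(0,\Sigma)$. We assume $n/(d_1+d_2)\to\infty$, so $n$ may be far smaller than $d_1d_2$.

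\subsection{Flip-flop estimates under misspecification}

Put $X_i^c=X_i-\bar X$. Let $(\hat\Sigma_r,\hat\Sigma_c)$ be any positive definite solution of the equations of \citet{dutilleul},
\[
\hat\Sigma_r=\frac1{nd_2}\sum_iX_i^c\hat\Sigma_c^{-1}X_i^{cT},\qquad\hat\Sigma_c=\frac1{nd_1}\sum_iX_i^{cT}\hat\Sigma_r^{-1}X_i^c.
\]

\begin{lem}\label{lem:ff}
Uniformly in $u$ and $v$,
\begin{align*}
n^{-1}\textstyle\sum_i(u^TX_i^cv)^2&=\{1+o_p(1)\}\|uv^T\|_\Sigma^2,\\
(u^T\hat\Sigma_ru)(v^T\hat\Sigma_cv)&=\{1+o_p(1)\}\|uv^T\|_F^2.
\end{align*}
\end{lem}

\begin{proof}
For fixed $u,v$, the ratio $\sum_i(u^TX_i^cv)^2/\|uv^T\|_\Sigma^2$ is $\chi^2_{n-1}$. The supremum of the absolute value of a biquadratic form over unit vectors is at most four times its maximum over a product of $1/4$-nets. A union bound over $9^{d_1+d_2}$ points proves the first claim. Denote its relative error by $\epsilon$.

By spectral decomposition, for every $A\succ0$ the matrix $(nd_2)^{-1}\sum_iX_i^cAX_i^{cT}$ lies between $(1\pm\epsilon)\E XAX^T/d_2$. By \eqref{eq:split},
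\[
\E XAX^T/d_2=\delta(\tr A/d_2)I+(1-\delta)A',\qquad\lambda_{\min}(A)I\preceq A'\preceq\lambda_{\max}(A)I.
\]
The condition numbers $K_r,K_c$ of the two estimates therefore satisfy
\[
K_r\le\frac{1+\epsilon}{1-\epsilon}\{\delta+(1-\delta)K_c\},
\]
and the same holds with $r$ and $c$ exchanged. Hence both tend to one. The first flip-flop equation then shows that the scales of the two estimates are asymptotically reciprocal.
\end{proof}

\subsection{Consistency}

Let $B=UAV^T$, where $A$ is fixed with $\|A\|_F=1$ and leading singular values $\sigma_1>\sigma_2$. Let $Z=\langle B,X\rangle/\|B\|_\Sigma$. Assume that $Y\indep X\mid Z$, that the law of $(Y,Z)$ is fixed, and that $Y$ has no atoms.

Fix a quantile level in $(0,1)$. Let $\tilde Y=\pm1$ indicate whether $Y$ exceeds the population quantile, and define $\hat Y_i$ in the same way from the sample quantile. The PSMM for this slice is a global minimizer $(\hat u,\hat v,\hat t)$ of
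\[
(u^T\hat\Sigma_ru)(v^T\hat\Sigma_cv)+\frac\lambda n\sum_i\{1-\hat Y_i(u^TX_i^cv-t)\}_+,
\]
with $\lambda>0$ fixed. For an independent $\zeta\sim N(0,1)$, define
\[
\ell(s,t)=s^2+\lambda\E\big[1-\tilde Y\{s(\sigma_1Z+(1-\sigma_1^2)^{1/2}\zeta)-t\}\big]_+.
\]
This function does not involve $\Sigma$. It is coercive, so it has a minimizer $(s_0,t_0)$. Convexity of the second term gives $\ell(s,t)-\ell(s_0,t_0)\ge(s-s_0)^2$.

\begin{thm}\label{thm:sample}
$\|\hat u\hat v^T-s_0B_1/\sigma_1\|_F\to0$ in probability. In particular, $\beta(\hat u\hat v^T)\to0$ in probability if $s_0\ne0$.
\end{thm}

\begin{proof}
Let $\hat T=\hat u\hat v^T$. Comparison with $(T,t)=(0,0)$ bounds the penalty by $\lambda$ and the average hinge loss by one. By Lemma~\ref{lem:ff}, $\|\hat T\|_F$ and $n^{-1}\sum_i|\langle\hat T,X_i^c\rangle|$ are then bounded. Both labels occur in positive proportions, so $|\hat t|$ is bounded too. These bounds hold with probability tending to one.

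On bounded sets of rank-one $T$ and $t$, the sample objective is uniformly within $o_p(1)$ of
\[
L^\circ(T,t)=\|T\|_F^2+\lambda\E\{1-\tilde Y(\langle T,X\rangle-t)\}_+.
\]
Indeed, Lemma~\ref{lem:ff} handles the penalty. The labels $\hat Y_i$ and $\tilde Y_i$ differ on an $o_p(1)$ fraction of the sample, whose contribution is negligible by Cauchy--Schwarz and the same lemma. Since $\E\|X\|\le C\sqrt{d_1+d_2}$, centering has a negligible effect. By symmetrization and contraction, the remaining empirical process has expected supremum at most $C\sqrt{(d_1+d_2)/n}$.

For such $T$, put $s=\langle T,B\rangle_\Sigma/(\sigma_1\|B\|_\Sigma)$. Then $\langle T,X\rangle-s\sigma_1Z$ is Gaussian and independent of $(Y,Z)$. By \eqref{eq:corr}, its variance is at least $s^2(1-\sigma_1^2)-o_p(1)$. The expected hinge loss is nondecreasing and Lipschitz in its standard deviation, so
\[
L^\circ(T,t)\ge\ell(s,t)+\|T\|_F^2-s^2-o_p(1).
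\]
By \eqref{eq:first}, $L^\circ(s_0B_1/\sigma_1,t_0)=\ell(s_0,t_0)+o_p(1)$. The value $\hat s$ associated with $\hat T$ therefore satisfies
\begin{equation}\label{eq:s}
(\hat s-s_0)^2+\|\hat T\|_F^2-\hat s^2\le o_p(1).
\end{equation}

By \eqref{eq:split}, $\sigma_1\hat s=\delta\langle\hat T,B\rangle+(1-\delta)\langle\hat T,\Sigma'(B)\rangle+o_p(1)$. Corollary~\ref{cor:op} bounds both inner products in absolute value by $\sigma_1\|\hat T\|_F+o_p(1)$. Thus $|\hat s|\le\|\hat T\|_F+o_p(1)$, and \eqref{eq:s} gives $\hat s\to s_0$ and $\|\hat T\|_F\to|s_0|$. The same decomposition now forces $\langle\hat T,B\rangle\to\sigma_1s_0$. If $s_0=0$, we are done. Otherwise $\|\sigma_1\hat T/s_0-B\|_F^2\to1-\sigma_1^2=\tau_1(B)$, and \eqref{eq:gap} finishes the proof.
\end{proof}

As in Section~\ref{sec:pop}, $s_0\ne0$ for the median slice whenever $\E\tilde YZ\ne0$.

\section{Higher order tensors}\label{sec:tensor}

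Lee's principal support tensor machine minimizes \eqref{eq:obj} over rank-one tensors, and his unbiasedness theorem holds at every order. Ours does not. For a $d\times d\times d$ predictor, call the covariance a core if each unfolding satisfies $\E X_{(j)}X_{(j)}^T=d^2I$. Let $\cS$ be the tensor product of three independent uniform planes, with orthonormal bases $(u_1,u_2)$, $(v_1,v_2)$ and $(w_1,w_2)$.

The following observation is used here and in Section~\ref{sec:ex}. Our objectives have bounded minimizers and are Lipschitz in $T$ on bounded sets. The Frobenius projection onto $\cS$ preserves rank at most one. So if some rank-one $T$ beats all rank-one elements of $\cS$ by a constant, every minimizer has bias bounded away from zero. When $X$ is Gaussian and $\tilde Y=\operatorname{sign}\langle B,X\rangle$, the argument of Section~\ref{sec:pop} lets us make this comparison with the \emph{gain} $2\langle T,B\rangle_\Sigma-\|T\|_\Sigma^2$.

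\begin{thm}\label{thm:tensor}
For even $d$, there are a Gaussian order-three predictor with a core covariance whose eigenvalues lie in $[1/4,4]$, and a single-index response with coefficient in $\cS$, with the following property. With probability tending to one, every minimizer of \eqref{eq:obj} over rank-one tensors has bias at least an absolute constant $c>0$.
\end{thm}

\begin{proof}
Identify $\R^d$ with $\mathbb C^{d/2}$, with Hermitian product $(\cdot,\cdot)$. Let $\mathcal G$ be a complex trilinear form whose coefficients have independent standard normal real and imaginary parts. Let $\mathcal N$ be an independent real standard Gaussian tensor. Put $X=\sqrt\rho\,\operatorname{Re}\mathcal G+\sqrt{1-\rho}\,\mathcal N$ with $\rho=3/4$. Then
\begin{equation}\label{eq:complex}
\Big\langle\bigotimes_ja_j,\bigotimes_jb_j\Big\rangle_\Sigma=\rho\operatorname{Re}\prod_j(a_j,b_j)+(1-\rho)\prod_j\operatorname{Re}(a_j,b_j).
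\end{equation}
Every unit rank-one tensor has $\Sigma$-norm one, so $\Sigma$ is a core. Each real Gaussian in $\mathcal G$ occupies four entries of $\operatorname{Re}\mathcal G$, up to sign. The eigenvalues of $\Sigma$ are therefore $1/4$ and $13/4$.

Take $\tilde Y=\operatorname{sign}\langle B,X\rangle$, where
\[
B=u_1\otimes v_1\otimes w_1-u_1\otimes v_2\otimes w_2-u_2\otimes v_1\otimes w_2-u_2\otimes v_2\otimes w_1.
\]
In these bases, $B$ is the form $\operatorname{Re}\{(a_1+ia_2)(b_1+ib_2)(c_1+ic_2)\}$, whose real spectral norm is one. Each basis is Hermitian orthonormal up to $o_p(1)$, so the two inner products agree asymptotically on $\cS$. Rank-one elements of $\cS$ thus have gain at most $1+o_p(1)$.

Now take $T=2^{-3/2}(u_1+iu_2)\otimes(v_1+iv_2)\otimes(w_1+iw_2)$, viewed as a real rank-one tensor. By \eqref{eq:complex}, $\|T\|_\Sigma\to1$ and $\langle T,B\rangle_\Sigma\to(1+3\rho)2^{-3/2}$. The gain of its best multiple tends to $169/128>1$.
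\end{proof}

This $B$ is a well-known tensor whose real and complex spectral norms differ \citep{friedland}. It also underlies the Bell inequality of \citet{mermin}. The covariance \eqref{eq:complex} turns that difference into a bias.

\section{Examples}\label{sec:ex}

We give three Gaussian models with $d_1=d_2=d$ even and $r_1=r_2=2$.

\paragraph{Model 1: the rate is sharp}
Let $\Sigma(T)=T+\frac12QTQ$, where $Q$ is a diagonal sign matrix of trace zero. The entries of $X$ are independent with variances $1/2$ or $3/2$, and $\Sigma\in\cC_2$. For fixed $M$,
\[
\E(X\mid U^TXV=M)=UMV^T+\tfrac12QUMV^TQ+o_p(1).
\]
Since $U^TQU$ and $V^TQV$ are $O_p(d^{-1/2})$, the nonzero singular values approach those of $M$ and $M/2$. A bilinear function of $M$ has rank at most $\operatorname{rank}M$. So bilinearity fails by a constant in operator norm.

Let $B=u_1v_1^T+\frac12u_2v_2^T$. Write its best approximation as $T^*=xy^T$ with $\|x\|=1$, and let $\eta=\dist(T^*,\cS)$. By Theorem~\ref{thm:ey}, we can choose signs so that $x$ and $y$ are within $O_p(d^{-1/2})$ of $u_1$ and $v_1$. Splitting them into components inside and outside the two spans gives
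\[
(T^*-B)^TQx=-\tfrac12(u_2^TQu_1)v_2+O(\eta)+O_p(1/d).
\]
The normal equation is $(T^*-B)^Tx+\frac12Q(T^*-B)^TQx=0$. Project it onto $\operatorname{span}(V)^\perp$. The first term becomes $O(\eta)$, while the projection of $Qv_2$ has norm tending to one. Thus $|u_2^TQu_1|\le C\eta+O_p(1/d)$. Since $\sqrt d\,u_2^TQu_1$ converges in law to $N(0,1)$, the rate in Theorems~\ref{thm:ey} and~\ref{thm:pop} cannot be improved.

\paragraph{Model 2: the standardization is needed}
Split matrices into four equal blocks, and vectors into halves $u=(u',u'')$. For $0<b<\sigma<1$ and small $\epsilon>0$, let
\[
\|T\|_\Sigma^2=\|T_{12}+bT_{21}^T\|_F^2+\epsilon\|T\|_F^2,\qquad B=u_1v_1^T+\sigma u_2v_2^T,
\]
and $\tilde Y=\operatorname{sign}\langle B,X\rangle$. This covariance has bounded condition number but is not a core. On $\cS$ it is asymptotically $(1+b^2)/4+\epsilon$ times the Frobenius inner product. Up to $o_p(1)$, that number bounds the gain of rank-one elements of $\cS$.

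Take $T=xy^T$ with $x=(u_1',av_2'')$, $y=(au_2',v_1'')$ and $a^2=\sigma/b$. Then $T_{12}+bT_{21}^T=B_{12}$, and the gain is $(1+\sigma^2)/4-O(\epsilon)+o_p(1)$. For small $\epsilon$, the PSMM has constant bias. The matrices $\E XX^T$ and $\E X^TX$ have condition numbers at most $b^{-2}$, which can be arbitrarily close to one. Thus it matters that the frames are uniform in the flip-flop coordinates.

\paragraph{Model 3: the hinge loss with several indices}
Fix $\lambda$, and use the covariance \eqref{eq:complex} with two factors and $0<\rho<1$. It is a core with eigenvalues $1\pm\rho$. The matrix $M=U^TXV$ is asymptotically standard Gaussian; call the limiting density $\phi$. Let $Y=\tilde Y\in\{-1,1\}$ have conditional mean
\[
\E(Y\mid X)=h(M)=\tfrac12\tanh(\tr M)+\epsilon\,\frac{(\partial_{11}\partial_{22}-\partial_{12}\partial_{21})\chi(M)}{\phi(M)}.
\]
Here $\partial_{ij}$ differentiates in $M_{ij}$, and $\chi$ is smooth, odd and compactly supported. We take $\epsilon$ small enough that $|h|\le1$. Since $h$ is odd, $t=0$ is optimal for every $T$.

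For a unit rank-one $T$ with $\Cov(\langle T,X\rangle,M)\to A$, the objective $L(sT,0)$ converges to
\[
\mathcal L_\epsilon(s,A)=s^2+\lambda\E\big[1-sY\{\langle A,M\rangle+(1-\|A\|_F^2)^{1/2}\zeta\}\big]_+,
\]
where $M$ and $\zeta$ are independent and standard Gaussian. Elements of $\cS$ correspond to unit rank-one $A$, and the convergence is uniform over them for bounded $s$. When $\epsilon=0$, the limit depends on $A$ only through $\tr A$. By the argument of Section~\ref{sec:pop}, its minimum over unit rank-one $A$ occurs at $\tr A=1$ and some $s_*\ne0$. The same value is attained at $(s_*,I/2)$.

Put $\psi(w)=\{(1+w)_+-(1-w)_+\}/2$ and $\Psi(w)=\E\psi\{sw+s(1-\|A\|_F^2)^{1/2}\zeta\}$. Integration by parts, with derivatives in the sense of distributions, gives
\[
\mathcal L_\epsilon(s,A)-\mathcal L_0(s,A)=-\lambda\epsilon\det(A)\int\chi(M)\Psi''(\langle A,M\rangle)\,dM.
\]
This vanishes for rank-one $A$. At $(s_*,I/2)$, the function $\Psi$ is smooth and odd. It is not linear, because $\psi(w)-w/2$ is bounded, monotone and nonconstant. We can therefore choose $\chi$ to make the integral positive. For $\epsilon>0$, the point $(s_*,I/2)$ then strictly beats every unit rank-one $A$.

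Finally, the real rank-one matrix with factors $(u_1+iu_2)/\sqrt2$ and $(v_1-iv_2)/\sqrt2$ has $A=\operatorname{diag}(1,\rho)/2$. For $\rho$ close to one, it beats all rank-one elements of $\cS$ by a constant. So the PSMM has constant bias in this model, while its least squares version is covered by Theorem~\ref{thm:pop}(b).

\section{Conclusion and discussion}\label{sec:disc}

The flip-flop equations remain useful when the Kronecker model is false. They select coordinates in which low-rank approximation of a typical matrix behaves as if the model were true. This justifies the PSMM for single-index responses and its least squares version for general responses, at most central subspaces. Model 3 gives a reason to prefer the squared loss when separability is in doubt.

Our results concern global minimizers, and we have not shown that alternating minimization finds them. They also concern unbiasedness rather than exhaustiveness. In a single-index model with a singular value gap, every informative slice returns the same leading pair of $B$. Theorem~\ref{thm:ey} with $k>1$ describes what a higher-rank machine would recover.

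Two further questions remain. One is how fast $\kappa$ may grow with the dimension. The other is which tensors $B$ satisfy the conclusion of Theorem~\ref{thm:ey} for every core covariance. Orthogonally decomposable tensors are natural candidates, but a proof along our lines would need a version of Lemma~\ref{lem:tilt} for polynomials of higher degree.

\end{document}
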